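# How Large Must Training Patches Be in Bilevel Parameter Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of variational denoising models are commonly learned on small patches and then applied to large images. We determine the worst-case patch size that this requires for $\ell_p$ filter priors. We consider bounded stationary images, Gaussian white noise, the expected squared error, and global solutions of the lower-level problem. Let $H$ be the strength of the prior relative to the noise. For $0<p\le1$ and filters of bounded support, the loss per pixel on $L\times L$ patches differs from that on all larger images by $O(H(\log L)^{-3/4})$. For $p=1$ the difference is $O(HL^{-1/2})$. For $p=\frac12$ we construct a three-channel example with one weight in which the weight learned on patches of side $\exp(cH^{4/3})$ gives at least twice the optimal loss on large images. Thus, at a fixed small tolerance, the worst-case patch side is $\exp(\Theta(H^{4/3}))$ for the three-channel $\ell_{1/2}$ model, and it is polynomial for the $\ell_1$ model.

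**Key words.** regularization parameter, image denoising, bilevel optimization, nonconvex prior, Imry–Ma phenomenon

**AMS subject classifications.** 49N45, 68U10, 82B44

## 1. Introduction

Learning a variational model requires many solutions of the underlying minimization problem, so training is usually done on small pieces of images. Kunisch and Pock [11] learn the weights of the model

$$\min_x\ \sum_{k=1}^q\vartheta_k\|K_kx\|_p^p+\frac12\|x-f\|_2^2 \tag{1.1}$$

on randomly placed $64\times64$ patches with reflecting boundary conditions, and they apply the result to whole images. They use this procedure both for $p=1$ and for $p=\frac12$, which gives their best results. Patches of the same size are used to learn filters in [3].

In this work we ask how far the procedure can be justified. Cutting an image into patches changes the energy per pixel very little. For a strongly convex energy, the minimizer then changes very little as well. For $p<1$, however, distant images can have nearly the same energy, and the boundary of a patch can decide which one is selected.

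Let $\mathcal E_L(\vartheta)$ be the expected loss per pixel on a square of side $L$, and let $\sigma$ be the noise level. Under the assumptions of section 2 we prove

$$|\mathcal E_L(\vartheta)-\mathcal E_N(\vartheta)|\le C\sigma^2H(\log L)^{-3/4}\qquad\text{for all }N\ge L. \tag{1.2}$$

Hence patch training is consistent on compact sets of weights, even without convexity. We then construct an $\ell_{1/2}$ problem in which the exact solution of the training problem has a constant excess loss on large images, for patch sides up to $\exp(cH^{4/3})$. The patch size required by (1.2) is therefore necessary in the worst case, up to the constant in the exponent.

Existence and positivity of learned weights on a fixed domain are studied in [5, 8, 11]. The influence of the patch size has been examined experimentally, for instance for unrolled networks in [13]. We know of no earlier estimate such as (1.2) for nonconvex priors.

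The closest mathematical work comes from statistical mechanics, since the noise in (1.1) acts as a random external field. Imry and Ma [10] predicted, and Aizenman and Wehr [2] proved, that such a field removes first-order phase transitions in the plane. For the random field Ising model, which has a monotonicity property, the influence of the boundary eventually decays exponentially [1, 7]. Ding and Wirth [6] found the exponent $4/3$ for its correlation length, through the estimates of Leighton and Shor [12]. General filters have no such monotonicity. For general spin systems the best bound known to us is that of Dario, Harel, and Peled [4]. It is of order $(\log\log L)^{-1/4}$ and concerns averages of the observable to which the field couples.

Two further steps lead to (1.2). First, homogeneity of the prior reduces the quadratic loss to the optimal energy and a linear observable. Second, we resample the noise along an interface of Leighton–Shor type. This gives a logarithmic rate, in place of a doubly logarithmic one, without monotonicity.

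Section 2 contains the setting and a comparison between noise levels. The upper bounds are proved in section 3 and the lower bound in section 4. One technical proof is deferred to the appendix.

## 2. Preliminaries

An image has values $x_i\in\mathbb R^r$, $i\in\mathbb Z^2$. The operators are filters of radius $R\ge1$ with matrix coefficients,
$$(K_kx)_i=\sum_{|j|_\infty\le R}K_{k,j}x_{i+j}.$$
For $0<p\le1$ and $\vartheta\ge0$ we put $\rho_i(x)=\sum_k\vartheta_k\|(K_kx)_i\|_p^p$. The stencil of $\rho_i$ is the square of radius $R$ around $i$. With entrywise norms, define
$$J_j=\sum_k\vartheta_k\|K_{k,j}\|_p^p,\qquad J=\sum_jJ_j,\qquad H=1+J/\sigma^{2-p}.$$
Subadditivity of $|\cdot|^p$ gives

$$|\rho_i(x)-\rho_i(y)|\le\sum_jJ_j|x_{i+j}-y_{i+j}|^p. \tag{2.1}$$

A domain $Q$ is a square of side at least $R$ or a discrete torus. On a square, images are extended by reflection, so that $x_{1-j}=x_j$ and $x_{L+j}=x_{L+1-j}$ in each coordinate. The solutions of (1.1) are the maximizers of
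$$\Phi_Q(x;f)=\langle f,x\rangle-\tfrac12\|x\|_2^2-\sum_{i\in Q}\rho_i(x).$$
The maximal value $V_Q(f)$ is convex in $f$, and every maximizer is a subgradient. Hence the maximizer is unique, and equals $\nabla V_Q(f)$, for almost every $f$.

The clean image $g$ is a stationary random field with $|g_i|\le a\sigma$. No ergodicity or mixing is assumed. The data are $f=g+\sigma Z$, where $Z$ is standard Gaussian white noise independent of $g$. With $x$ the maximizer on a square of side $L$, the higher-level objective is
$$\mathcal E_L(\vartheta)=\mathcal E_L(\vartheta,\sigma)=L^{-2}\,\mathbb E\|x-g\|_2^2.$$

The letter $C$ denotes constants depending only on $a$, $r$, and $R$. Replacing $(g,\sigma,\vartheta)$ by $(cg,c\sigma,c^{2-p}\vartheta)$ multiplies $x$ by $c$ and preserves $H$. We may therefore normalize $\sigma$.

The *frame* of a square $B$ consists of its outermost $2R$ layers of pixels. For a sufficiently large $C$ we set
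$$b_B=CH\sum_{i\in\text{frame of }B}(H+|f_i|).$$

**Lemma 2.1.** *Let $\sigma=\sqrt2$, let $f$ be arbitrary, and let $x$ maximize $\Phi_Q(\cdot;f)$.*

(a) *We have $\langle f,x\rangle=\|x\|_2^2+p\sum_i\rho_i(x)$. Moreover, $\|x\|_2\le\|f\|_2$ and $|x_i|\le2|f_i|+CH$.*

(b) *If $B\subset Q$ is a square of side at least $R$, then $\Phi_B(x|_B;f)\ge V_B(f)-b_B$.*

(c) *If such squares tile $Q$, then $|V_Q(f)-\sum_BV_B(f)|\le\sum_Bb_B$.*

*Proof.* (a) Differentiating $\Phi_Q(tx;f)$ at $t=1$ gives the identity, and the identity gives the first bound. A pixel has at most nine copies in the relevant part of the extended image. Replacing $x_i$ by zero and using (2.1), we obtain $\frac12|x_i|^2\le|f_i||x_i|+9J|x_i|^p$. This gives the second bound.

(b) Replace $x$ on $B$ by a maximizer for $B$. This cannot increase $\Phi_Q$. The terms $\rho_i$ whose stencil lies in $B$ are common to $\Phi_Q$ and $\Phi_B$. All other terms $\rho_i$ involve pixels of $B$ only in its frame. By (2.1) and (a), their total change in both functionals is at most $b_B$.

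(c) For every $y$, the difference between $\Phi_Q(y;f)$ and $\sum_B\Phi_B(y|_B;f)$ is at most $CJ\sum|y_i|^p$, where the sum runs over the frames. Apply this to $x$ and to the image assembled from the maximizers on the tiles, and use (a). ∎

By (a), almost sure uniqueness, and dominated convergence, $\mathcal E_L$ is continuous and bounded by $C\sigma^2$. The next result compares different sizes at slightly different noise levels.

**Proposition 2.2.** *For $L,N\ge R$ and $1<\lambda\le2$,*

$$\mathcal E_N(\vartheta,\sigma)\le\mathcal E_L(\lambda\vartheta,\lambda\sigma)+\frac{C\sigma^2H^2}{(\lambda-1)\min(L,N)}. \tag{2.2}$$

*Proof.* For $\gamma>0$ let
$$W_L(\gamma)=L^{-2}\,\mathbb E\min_x\Big[\sum_i\rho_i(x)+\frac\gamma2\|x-g\|_2^2-\sigma\langle Z,x-g\rangle\Big].$$
Up to terms independent of $x$, the bracket is $-\gamma\Phi$ for the weights $\vartheta/\gamma$ and the noise level $\sigma/\gamma$. Those terms have mean $\frac\gamma2\mathbb E|g_0|^2$ per pixel. Thus $W_L$ is concave, with supergradient $\frac12\mathcal E_L(\vartheta/\gamma,\sigma/\gamma)$.

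Tiling a square of side $LN$ in two ways, we get from Lemma 2.1(c) that $|W_L-W_N|\le C\sigma^2H^2/\min(L,N)$ on $[\frac12,1]$. The slope of $W_N$ over $[1/\lambda,1]$ is at least $\frac12\mathcal E_N(\vartheta,\sigma)$. The slope of $W_L$ over this interval is at most $\frac12\mathcal E_L(\lambda\vartheta,\lambda\sigma)$. Comparing the slopes proves the claim. ∎

## 3. The $\ell_p$ model

This section is devoted to the following result.

**Theorem 3.1.** *In the setting of section 2, let $N\ge L\ge\max(R,2)$. Then*
$$|\mathcal E_L(\vartheta)-\mathcal E_N(\vartheta)|\le C\sigma^2H(\log L)^{-3/4}.$$
*If $p=1$, the right-hand side can be replaced by $C\sigma^2HL^{-1/2}$.*

In particular, $\mathcal E_L$ converges locally uniformly to a continuous function. If $\vartheta_L$ minimizes $\mathcal E_L$ over a compact set $\Theta$ on which $H\le\bar H$, then

$$\mathcal E_N(\vartheta_L)-\min_\Theta\mathcal E_N\le C\sigma^2\bar H(\log L)^{-3/4}\qquad\text{for all }N\ge L. \tag{3.1}$$

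### 3.1. Reduction to a linear observable

Take $\sigma=\sqrt2$ and write $f=g+z'+z$ with independent standard white noises $z'$ and $z$. We call $\omega=(g,z')$ the background, and we set
$$\alpha=\frac{2-2p}{2-p},\qquad\beta=\frac{2p}{2-p},\qquad w=(\alpha-2)g+2\alpha z'.$$

We also use a torus $\mathbb T$ of side $D=10LN$. Its clean image is obtained by wrapping a square of $g$ onto $\mathbb T$ and applying an independent uniform shift. For $|t|\le1$, let $x^t$ be the maximizer on $\mathbb T$ for the data $f+tw$. By uniqueness, these fields are jointly stationary with $(\omega,z)$. Lemma 2.1(a) therefore gives $\mathbb E|x_0^t|^2\le C$. Define
$$\varphi(t)=D^{-2}\mathbb EV_{\mathbb T}(f+tw),\qquad m(t)=\mathbb E\langle w_0,x_0^t\rangle,\qquad\kappa(t)=m(t)-m(-t).$$
Then $\varphi$ is convex, $m(t)\in\partial\varphi(t)$, and $0\le\kappa(t)\le C$ for $0\le t\le1$.

**Lemma 3.2.** *For $0<t\le1$ we have $|\mathcal E_L-\mathcal E_N|\le\kappa(t)+CH^2/(tL)$.*

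*Proof.* Eliminating the prior by the identity in Lemma 2.1(a) gives $\|x\|_2^2=\beta V_Q(f)+\alpha\langle f,x\rangle$. Hence
$$\|x-g\|_2^2=\|g\|_2^2+\beta V_Q(f)+\langle\alpha f-2g,x\rangle.$$
By symmetry, $\mathbb E\langle z,x\rangle=\mathbb E\langle z',x\rangle$. For a square $Q$ of side $L$, put $\varphi_L(t)=L^{-2}\mathbb EV_Q(f+tw)$. We obtain
$$\mathcal E_L=\mathbb E|g_0|^2+\beta\varphi_L(0)+m_L,\qquad m_L=L^{-2}\mathbb E\langle w,x\rangle\in\partial\varphi_L(0).$$

The random shift does not affect $\varphi$, so Lemma 2.1(c) gives $|\varphi_L-\varphi|\le CH^2/L$ on $[-1,1]$. Difference quotients now show that $m_L$ is within $CH^2/(tL)$ of the interval $[m(-t),m(t)]$. The same estimates hold for $\varphi_N$ and $m_N$. ∎

### 3.2. The convex case

If $p=1$, the solution map is nonexpansive in $f$, and so $\kappa(t)\le2t\,\mathbb E|w_0|^2$. Taking $t=H/\sqrt L$ in Lemma 3.2 proves the second assertion of Theorem 3.1. If $H>\sqrt L$, the assertion follows from the boundedness of the losses.

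### 3.3. Local averages

In the nonconvex case we shall show that $\kappa$ contracts when its argument is raised to the power $4/3$. For $S\subset\mathbb T$ write
$$Y_S^t=|S|^{-1}\sum_{i\in S}\langle w_i,x_i^t\rangle,$$
so that $\mathbb EY_S^t=m(t)$. The next lemma limits how strongly these averages respond to the noise.

**Lemma 3.3.** *Let $0<2t\le s\le1$, and let $S$ be a fixed union of disjoint squares of side $\ell\ge R$. Let $\xi$ be a standard normal variable that is independent of $\omega$ but may depend on $z$. Then, with $\varepsilon=H^2/(s\ell)$,*
$$\mathbb E\big[\xi(Y_S^t+Y_S^{-t})\big]\le\tfrac54\kappa(s)-\kappa(t)+C\varepsilon.$$

*Proof.* Summing over the squares $B$ of $S$, define the convex function
$$v(\tau)=|S|^{-1}\sum_B\mathbb E[V_B(f+\tau w)\mid\omega].$$
The Gaussian Poincaré inequality and Lemma 2.1(a) show that each $V_B(f+\tau w)$ is within $C\ell$ of its conditional mean in $L^2$. The corresponding $b_B$ has $L^2$ norm at most $CH^2\ell$.

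Use $x^\tau|_B$ as a competitor for the data $f+\tau'w$. For $\tau,\tau'\in[-1,1]$, Lemma 2.1(b) gives

$$v(\tau')\ge v(\tau)+(\tau'-\tau)Y_S^\tau-\chi_{\tau,\tau'},\qquad\|\chi_{\tau,\tau'}\|_{L^2}\le CH^2/\ell. \tag{3.2}$$

Let $U^-$ and $U^+$ be the slopes of $v$ over $[-s,-s/2]$ and $[s/2,s]$, and let $\Delta=U^+-U^-\ge0$. These variables depend only on $\omega$. Taking $(\tau,\tau')=\pm(s,s/2)$ in (3.2) yields
$$\mathbb E\Delta\le\kappa(s)+C\varepsilon.$$

Next take $\tau\in\{t,-t\}$ and $\tau'\in\{s,-s\}$. By convexity of $v$, the distance of $Y_S^{\pm t}$ from $[U^-,U^+]$ has $L^2$ norm at most $C\varepsilon$. Thus, up to such errors, both $X^+=U^+-Y_S^t$ and $X^-=Y_S^{-t}-U^-$ lie in $[0,\Delta]$.

For $X\in[0,\Delta]$ we have $\pm\xi X\le X+(\pm\xi-1)_+\Delta$. Since $\xi$ is independent of $U^\pm$, it follows that
$$\mathbb E[\xi(Y_S^t+Y_S^{-t})]=\mathbb E[\xi(X^--X^+)]\le\mathbb E(X^++X^-)+\mathbb E(|\xi|-1)_+\,\mathbb E\Delta+C\varepsilon.$$
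Finally, $\mathbb E(X^++X^-)=\mathbb E\Delta-\kappa(t)$ and $(|\xi|-1)_+\le\xi^2/4$. ∎

### 3.4. A random interface

The following construction is a variant of those in [6, 12].

**Lemma 3.4.** *Let $\ell\ge R$ and $T\ge1$ be integers, and let $n\ge4\cdot8^T\ell T$. There are independent standard normal variables $\zeta_I$, arranged in $T$ levels, and sets $A,S_I\subset[0,2n]^2\cap\mathbb Z^2$ determined by them, with the following properties.*

(a) *The sets $S_I$ are disjoint. Each is a union of disjoint squares of side $\ell$ and depends only on the levels preceding that of $I$.*

(b) *If $\zeta_I>0$, then $S_I\subset A$. If $\zeta_I<0$, then $S_I\cap A=\emptyset$.*

(c) *We have $\sum_I|S_I|^{1/2}\ge nT^{3/4}/6$.*

(d) *The expected number of stencils meeting both $A$ and its complement is at most $Cn$.*

*Proof.* The indices of level $k$ are the intervals $I$ of length $n_k=8^{1-k}n$ that partition $[0,n]$. With $\theta=T^{-1/2}$ and $h_0=n$, set
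$$h_k(u)=h_{k-1}(u)+\theta\sum_{I\text{ of level }k}\operatorname{sgn}(\zeta_I)\operatorname{dist}(u,\mathbb R\setminus I).$$
Let $A$ consist of the pixels $(u,v)$ with $0\le u\le n$ and $0\le v\le h_T(u)$. For almost every $u$, the slope $h_T'(u)$ is $\theta$ times a sum of $T$ independent signs. Hence $\mathbb E|h_T'(u)|\le1$, which proves (d).

On an interval $I$ of level $k$, the function $h_{k-1}$ is affine, with slope at most $\sqrt T$ in modulus. Consider the parallelogram
$$P_I=\{(u,v):\ u\text{ in the middle half of }I,\ |v-h_{k-1}(u)|\le\theta n_k/8\}.$$
Over the middle half of $I$, level $k$ moves the graph by at least $\theta n_k/4$. All later levels together move it by at most $\theta n_k/14$, and their parallelograms have half-height at most $\theta n_k/64$. We have $\frac14-\frac1{14}-\frac1{64}>\frac18$. Therefore the parallelograms are disjoint, and $P_I$ lies below or above the final graph according to the sign of $\zeta_I$. Also, $|h_k-n|\le4n/7$, so all these sets lie in $[0,2n]^2$.

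Let $S_I$ consist of the pixels in those cells of a fixed grid of mesh $\ell$ that lie in $P_I$. Then (a) and (b) hold. Since $\theta n_k/16\ge\ell(1+\sqrt T)$, these cells cover the concentric parallelogram of half the size. Thus $|S_I|\ge\theta n_k^2/32$. Summing over the $n/n_k$ intervals of each level gives (c). ∎

### 3.5. The nonconvex case

**Proposition 3.5.** *Let $0<2t\le s\le1$. Suppose that $n=1/t$, $\ell$, and $T$ satisfy the assumptions of Lemma 3.4 and that $10n\le D$. Then*

$$\kappa(t)\le\frac57\kappa(s)+CHT^{-3/4}+\frac{CH^2}{s\ell}. \tag{3.3}$$

*Proof.* We resample the noise along the interface and join $x^t$ and $x^{-t}$ to form a competitor for the new data.

(i) *Resampling.* Take the variables $\zeta=(\zeta_I)$ independent of $\omega$, and let $M^2=16a^2+16r$. Put
$$v_I=\frac{w\mathbf 1_{S_I}}{M|S_I|^{1/2}}$$
if this vector has norm at most one, and $v_I=0$ otherwise. We have $|w_i|^2\le16a^2+8|z_i'|^2$. By Chebyshev's inequality, the second case has probability at most $C/\ell^2$, conditionally on $\zeta$.

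The $v_I$ have disjoint supports. Given $(\omega,\zeta)$, we can therefore choose a centered Gaussian vector $z^0$ with covariance $\mathrm{Id}-\sum_Iv_Iv_I^T$. With further independent standard normal variables $\xi_I$, set
$$z=z^0+\sum_I\xi_Iv_I,\qquad\hat z=z^0+\sum_I\zeta_Iv_I.$$
Then $z$ is standard white noise independent of $(\omega,\zeta)$. Moreover, for every fixed vector $u$,
$$\mathbb E\big[e^{\mathrm i\langle u,\hat z\rangle}\mid\omega\big]=e^{-\|u\|_2^2/2}\,\mathbb E\Big[\prod_Ie^{\mathrm i\zeta_I\langle u,v_I\rangle+\langle u,v_I\rangle^2/2}\Bigm|\omega\Big]=e^{-\|u\|_2^2/2}.$$
Here we integrated one level at a time, starting with the last, and used Lemma 3.4(a). Hence $(\omega,\hat z)$ and $(\omega,z)$ have the same law.

(ii) *The competitor.* Compute $f$ and $x^{\pm t}$ from $(\omega,z)$. Let $y$ equal $x^t$ on $A$ and $x^{-t}$ elsewhere.

In $\Phi_{\mathbb T}(\cdot;f-tw)$, the expected contribution of one pixel is $\varphi(-t)$ for $x^{-t}$. For $x^t$ it is
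$$\varphi(t)-2tm(t)\ge\varphi(-t)-2t\kappa(t).$$
The set $A$ is independent of $(\omega,z)$. By (2.1) and $\mathbb E|x_0^{\pm t}|^2\le C$, each stencil that crosses its boundary costs at most $CJ$ in expectation. Therefore
$$\mathbb E\Phi_{\mathbb T}(y;f-tw)\ge D^2\varphi(-t)-Ctn^2-CJn.$$
On the other hand, step (i) gives $\mathbb E\Phi_{\mathbb T}(y;f-tw+\hat z-z)\le D^2\varphi(-t)$. Subtracting, we find

$$\sum_I\mathbb E\big[(\zeta_I-\xi_I)\langle v_I,y\rangle\big]\le CHn. \tag{3.4}$$

(iii) *The gain.* Fix $I$ and condition on the preceding levels, which fixes $S=S_I$. Given $(\omega,\zeta)$, the pair $(z,\xi_I)$ is Gaussian with standard marginals and cross-covariance $v_I$. Under our conditioning, $\zeta_I$ is therefore independent of $(\omega,z,\xi_I)$.

By Lemma 3.4(b), the conditional expectation of the $I$th term in (3.4) is
$$\frac{|S|^{1/2}}{2M}\Big(\sqrt{2/\pi}\,\kappa(t)-\mathbb E[\xi_I(Y_S^t+Y_S^{-t})]+O(H/\ell)\Big).$$
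The error term accounts for the event on which $v_I$ was set to zero. It is estimated by Hölder's inequality and the bound $\|Y_S^{\pm t}\|_{L^4}\le CH$ from Lemma 2.1(a).

By Lemma 3.3 and $\sqrt{2/\pi}>\frac34$, the expression in parentheses is at least
$$\Gamma=\tfrac74\kappa(t)-\tfrac54\kappa(s)-CH^2/(s\ell).$$
If $\Gamma>0$, then (3.4) and Lemma 3.4(c) give $\Gamma\le CHT^{-3/4}$. In either case (3.3) follows. ∎

*Proof of Theorem 3.1.* Let $\lambda_0=C_0H^{4/3}$ with $C_0$ large. For $\lambda\ge\lambda_0$ choose
$$s=e^{-\lambda},\qquad t=e^{-4\lambda/3},\qquad\ell=\lceil e^{9\lambda/8}\rceil,\qquad T=\lfloor\lambda/20\rfloor.$$
Since $\frac98+\frac1{20}\log8<\frac43$, Proposition 3.5 applies as long as $10/t\le D$. The last term of (3.3) is at most $H^2e^{-\lambda/8}\le CH\lambda^{-3/4}$. Thus $k(\lambda)=\lambda^{3/4}\kappa(e^{-\lambda})$ satisfies
$$k(4\lambda/3)\le\tfrac{20}{21}k(\lambda)+CH.$$

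On $(0,4\lambda_0/3]$ we have $k\le CH$, because $\kappa\le C$. By induction, $k\le CH$ on $(0,\log(D/10)]$. Lemma 3.2 with $t=L^{-1/2}$ now yields
$$|\mathcal E_L-\mathcal E_N|\le CH(\log L)^{-3/4}+CH^2L^{-1/2}.$$
If $H\le(\log L)^{3/4}$, the second term is absorbed by the first. Otherwise the theorem follows from the boundedness of the losses. ∎

## 4. A lower bound for the $\ell_{1/2}$ model

### 4.1. Problem formulation

Let $p=\frac12$, $r=3$, and $q=R=1$. We recall the scalar half-thresholding rule [14]. The minimizer $\pi_\tau(b)$ of $\tau|u|^{1/2}+\frac12(u-b)^2$ vanishes for $|b|<\frac32\tau^{2/3}$. At the threshold its modulus jumps to $\tau^{2/3}$. Beyond the threshold the modulus is smooth and decreases with $\tau$. For a standard normal variable $\xi$ put
$$e(\vartheta,\sigma)=\mathbb E\,\pi_{8\vartheta}(\sigma\xi)^2,\qquad\delta^2=e(1,1)\in(0,1).$$

Write $x_i=(X_i,x_i^{(3)})$ with $X_i=(x_i^{(1)},x_i^{(2)})$, and let $\psi(u,v)=|u-v|^{1/2}+|v|^{1/2}$. For $G\ge9$ we use the prior

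$$\begin{aligned}\rho_i(x)=\vartheta\Big(&G\big[\psi(X_{i+(1,0)}+X_i)+\psi(X_{i-(1,0)}+X_i)+\psi(X_{i+(0,1)}-X_i)\big]\\&+\delta^{3/2}|x_i^{(1)}|^{1/2}+8|x_i^{(3)}|^{1/2}\Big).\end{aligned} \tag{4.1}$$

This is $\vartheta\|(Kx)_i\|_{1/2}^{1/2}$ for an operator $K$ consisting of eight filters, and $J\le19G\vartheta$. The clean image is the stripe pattern

$$g_i=\pm(-1)^{i_1}\delta\,(\tfrac32,4,0) \tag{4.2}$$

with one uniformly random global sign. It is stationary and does not depend on $G$ or on the patch size.

**Theorem 4.1.** *There are absolute constants $c,G_0>0$ with the following property. Consider (4.1) and (4.2) with $\sigma=1$ and $G\ge G_0$, and let*
$$G^4\le L\le\exp(cG^{4/3}).$$
*Then $\mathcal E_L$ attains its minimum over $[0,\infty)$, and every minimizer $\vartheta_L$ lies in $(1,2)$. For all $N\ge L^2$,*
$$\mathcal E_N(\vartheta_L)\ge3\delta^2,\qquad\min_{0\le\vartheta\le2}\mathcal E_N(\vartheta)\le\tfrac32\delta^2.$$

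The third channel rewards large weights, while the first channel collapses to zero once the weight exceeds a critical value. On a patch, the boundary delays this collapse by more than the noise can blur it. The learned weight therefore lies beyond the critical value for large images.

### 4.2. The reduced problem

Let $L$ be as in the theorem, $\ell\in\{L,L^2\}$, and $\sigma\in[\frac12,2]$. All $o(\cdot)$ terms refer to $G\to\infty$ and are uniform in these parameters and in $\vartheta$.

The third channel decouples and contributes $e(\vartheta,\sigma)$ to the loss. In the first two channels, substitute $y_i=\pm(-1)^{i_1}X_i$ with the sign of (4.2). This preserves the law of the noise. Let $P_1(y)$ and $P_2(y)$ be the sums of $\psi(y_i-y_j)$ over the horizontal and the vertical edges of the square of side $\ell$. Up to a constant, the energy becomes

$$\mathcal F(y)=\vartheta G\Big[2P_1(y)+P_2(y)+\sqrt2\sum_{i_1\in\{1,\ell\}}\psi(y_i)\Big]+\sum_iU(y_i)-\sigma\langle Z,y\rangle. \tag{4.3}$$

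Here $U(y)=\vartheta\delta^{3/2}|y^{(1)}|^{1/2}+\frac12|y-\delta(\frac32,4)|^2$. The sum over the first and last columns comes from the reflection.

**Lemma 4.2.** *If $c$ is small and $G_0$ is large, the following holds with probability at least $1-L^{-10}$. For every $\vartheta\ge\frac12$, all minimizers of $\mathcal F$ are constant. Moreover, the spatial mean $\bar Z$ satisfies $|\bar Z|\le C\sqrt{\log L}/\ell$.*

The proof is given in the appendix. On this event $y=\delta(u,v)$, where $(u,v)$ minimizes
$$\Psi(u,v)=\vartheta|u|^{1/2}+\vartheta\eta\,\psi(u,v)+\tfrac12\big|(u,v)-(\tfrac32,4)-\nu\big|^2$$
with
$$\eta=\eta_\ell=\frac{2\sqrt2\,G}{\delta^{3/2}\ell},\qquad\nu=\frac{\sigma\bar Z}{\delta}.$$
We have $\eta=o(1)$. Since $\sqrt{\log L}\le CG^{2/3}$, we also have $|\nu|=o(\eta)$.

**Lemma 4.3.** *There is a $C^1$ function $d$, defined near $[\frac12,1]\times\{0\}$, with $d(1,0)=\frac14$ and $|\partial_\vartheta d|\le1$, such that*

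$$\mathcal E_\ell(\vartheta,\sigma)=e(\vartheta,\sigma)+\delta^2d(\vartheta,\eta)+o(\eta)\qquad\text{for }\tfrac12\le\vartheta\le1+\eta/5, \tag{4.4}$$

$$\mathcal E_\ell(\vartheta,\sigma)\ge e(\vartheta,\sigma)+\tfrac94\delta^2-o(1)\qquad\text{for }\vartheta\ge1+2\eta. \tag{4.5}$$

*Proof.* By $\|x\|_2\le\|f\|_2$ and the Cauchy–Schwarz inequality, the exceptional event contributes $O(L^{-5})=o(\eta)$. We may therefore work on the event of Lemma 4.2. Subadditivity gives
$$\Psi(u,v)-\Psi(0,v)\ge\vartheta(1-\eta)|u|^{1/2}+\tfrac12u^2-(\tfrac32+|\nu|)|u|.$$
This is positive for all $u\ne0$ if $\frac32(\vartheta(1-\eta))^{2/3}>\frac32+|\nu|$. That condition holds for $\vartheta\ge1+2\eta$ and large $G$. Hence $u=0$, which proves (4.5).

For $\eta=0$, $\nu=0$, and $\vartheta\in[\frac12,1]$, a global minimizer is $(u_+,4)$, where $u_+\in[1,\frac32]$ solves $u+\vartheta/(2\sqrt u)=\frac32$. It is the only one unless $\vartheta=1$. In that case $u_+=1$, and $(0,4)$ is the only other minimizer.

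At $(u_+,4)$ the second derivative in $u$ is at least $\frac34$. By the implicit function theorem, this point continues to a smooth branch $y_+(\vartheta,\eta,\nu)$ of locally unique minimizers. Near $(0,4)$ the term $\vartheta|u|^{1/2}$ forces $u=0$, and minimization in $v$ gives a second smooth branch $y_0$. By compactness, for large $G$ every global minimizer lies on one of these branches, and $y_0$ can occur only if $\vartheta=1+o(1)$.

In the latter case, expansion at $(\vartheta,\eta,\nu)=(1,0,0)$ gives
$$\Psi(y_+)-\Psi(y_0)=(1+o(1))(\vartheta-1)-(2-\sqrt3+o(1))\eta.$$
Since $2-\sqrt3>\frac15$, this is negative for $\vartheta\le1+\eta/5$. Hence $y_+$ is the global minimizer, and (4.4) holds with
$$d(\vartheta,\eta)=|y_+(\vartheta,\eta,0)-(\tfrac32,4)|^2.$$
On $[\frac12,1]\times\{0\}$, implicit differentiation gives $|\partial_\vartheta d|\le\frac23$. The stated bound follows by continuity. ∎

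### 4.3. The learned weight

*Proof of Theorem 4.1.* Write $e(\vartheta)=e(\vartheta,1)$, and let $\phi$ be the standard normal density. The function $e$ is $C^1$ and decreasing on $(0,\infty)$. The motion of the threshold alone gives
$$-e'(\vartheta)\ge128\,\vartheta\,\phi(6\vartheta^{2/3})\ge64\,\phi(6)\qquad\text{on }[\tfrac12,1].$$
Also $\delta^2\le2\int_6^\infty b^2\phi(b)\,db\le13\phi(6)$. Hence $e'\le-2\delta^2$ on a neighborhood of $[\frac12,1]$, and $e\ge2\delta^2$ on $[0,\frac12]$.

Let $\eta=\eta_L$ and $\vartheta^\circ=1+\eta/5$. By (4.4), $\mathcal E_L(\vartheta^\circ)=\frac54\delta^2+o(1)$. This value is smaller than every value of $\mathcal E_L$ on $[0,\frac12]$. By (4.5), it is also smaller than every value on $[1+2\eta,\infty)$. For $\frac12\le\vartheta\le1+\eta/10$, formula (4.4) gives
$$\mathcal E_L(\vartheta)-\mathcal E_L(\vartheta^\circ)\ge\delta^2\eta/10-o(\eta)>0.$$
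Thus the minimum is attained, and every minimizer satisfies

$$1+\eta_L/10<\vartheta_L<1+2\eta_L. \tag{4.6}$$

Now let $\ell=L^2$ and $\lambda=1+1/L$. For $N\ge\ell$ and weights in $[0,2]$, the error in (2.2) between the sizes $\ell$ and $N$ is $O(G^2/L)=o(1)$. Both $1/L$ and $\eta_\ell$ are $o(\eta_L)$, so (4.6) implies $\vartheta_L/\lambda\ge1+2\eta_\ell$. Proposition 2.2 and Lemma 4.3 give
$$\mathcal E_N(\vartheta_L,1)\ge\mathcal E_\ell(\vartheta_L/\lambda,1/\lambda)-o(1)\ge\tfrac{13}4\delta^2-o(1)$$
and
$$\mathcal E_N(1/\lambda,1)\le\mathcal E_\ell(1,\lambda)+o(1)=\tfrac54\delta^2+o(1).$$
For large $G_0$ this proves the theorem. ∎

*Remark* 4.4. In the example, $H\le39G$ on $\Theta=[0,2]$. Fix a tolerance below $\frac32\delta^2$ for the excess loss. By (3.1), every $L\ge\exp(C\bar H^{4/3})$ meets it, with $C$ depending on the tolerance. By Theorem 4.1, patches of side $\exp(c'\bar H^{4/3})$ need not meet it, for some absolute $c'>0$. In particular, the exponent $3/4$ in Theorem 3.1 cannot be increased for $p=\frac12$ and $r=3$.

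*Remark* 4.5. The lower bound applies to the unmodified training procedure. Proposition 2.2 suggests a safeguard. Put $\lambda=1+L^{-1/2}$, and let $\hat\vartheta$ minimize $\vartheta\mapsto\mathcal E_L(\lambda\vartheta,\lambda\sigma)$ over a compact set $\Theta$ on which $H\le\bar H$. Two applications of (2.2) give, for all $N\ge L$,
$$\mathcal E_N(\hat\vartheta,\sigma)\le\min_{\vartheta\in\Theta}\mathcal E_N(\lambda^2\vartheta,\lambda^2\sigma)+C\sigma^2\bar H^2L^{-1/2}.$$
The rate is polynomial, but the comparison is with the optimal loss at a slightly higher noise level.

## 5. Conclusion and outlook

For bounded stationary images with Gaussian noise and exact lower-level solutions, we have shown that patch training of $\ell_p$ models, $0<p\le1$, is consistent on compact sets of weights. For the $\ell_1$ model, a patch side of order $H^2$ suffices at a fixed tolerance. For the three-channel $\ell_{1/2}$ model, the worst-case side at a small fixed tolerance is $\exp(\Theta(H^{4/3}))$.

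The example uses a specially designed operator whose strength grows with the largest patch size at which training fails. It says nothing about the DCT filter banks and natural images of [11], and it leaves open the optimal rate for one fixed operator. The proof of Theorem 3.1 uses both the homogeneity of the prior and the two-dimensional domain. Student-t potentials and volume data therefore need further ideas.

## Appendix A. Proof of Lemma 4.2

Let $\Lambda$ be the square of side $\ell$. In steps (i) and (ii), $Z$ denotes one channel of the noise, and $Z(A)=\sum_{i\in A}Z_i$.

(i) *Bounds on sets.* Let $\partial A$ be the edge boundary of $A$ in $\mathbb Z^2$. We use the following estimate from [6], which goes back to [12]. For $n\ge3$,
$$\mathbb E\max_A\frac{Z(A)}{|\partial A|}\le C(\log n)^{3/4},$$
where $A$ ranges over the connected subsets of $[-n,n]^2\cap\mathbb Z^2$ that contain the origin.

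Since $|\partial A|\ge4|A|^{1/2}$, the maximum is a $\frac14$-Lipschitz function of $Z$. Apply Gaussian concentration, take a union bound over translations and signs, and sum over connected components. With probability at least $1-L^{-12}$ we obtain

$$|Z(A)|\le C(\log L)^{3/4}|\partial A|\qquad\text{for all }A\subset\Lambda. \tag{A.1}$$

There are at most $L^4C^k$ connected subsets of $\Lambda$ with $k$ elements. Another union bound gives, with the same probability,

$$|Z(A)|\le C_1\big(|A|+\sqrt{|A|\log L}\big)\qquad\text{for all connected }A\subset\Lambda. \tag{A.2}$$

The bound on $\bar Z$ is a Gaussian tail estimate. From now on we assume that all these bounds hold in both channels.

(ii) *Bounds on functions.* Let $h:\Lambda\to\mathbb R$ have mean $\bar h$, and let $\nabla h$ collect its differences along the edges inside $\Lambda$. We claim that

$$\langle Z,h-\bar h\rangle\le C(\log L)^{3/4}\|\nabla h\|_1, \tag{A.3}$$

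$$\langle Z,h\rangle\le2C_1\|h\|_1+\tfrac14\|h\|_2^2+C(\log L)^{3/4}\|\nabla h\|_{1/2}^{1/2}. \tag{A.4}$$

Join each pixel of the first column to each pixel of $\Lambda$, first horizontally and then vertically. Averaging over the endpoint shows that the sum of $|h_i-\bar h|$ over this column is at most $\|\nabla h\|_1$. The same holds for the other three sides. The extension of $h-\bar h$ by zero therefore has total variation at most $5\|\nabla h\|_1$. Integrating (A.1) over its level sets proves (A.3).

For (A.4) we treat the positive and negative parts separately, so let $h\ge0$. Then
$$\langle Z,h\rangle-2C_1\|h\|_1-\tfrac14\|h\|_2^2=\int_0^\infty\sum_A\big(Z(A)-(2C_1+s/2)|A|\big)\,ds,$$
where $A$ runs over the components of $\{h>s\}$. By (A.2), a summand can be positive only if $|A|<\log L$ and $s<2C_1\sqrt{\log L}$. It is then at most $C_1\sqrt{|A|\log L}$.

Such a set contains no full row or column, and it meets at least $|A|^{1/2}$ rows or at least $|A|^{1/2}$ columns. It therefore has at least $|A|^{1/2}$ boundary edges inside $\Lambda$. The integral is thus at most
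$$C_1\sqrt{\log L}\sum_{\text{edges}}\min\big(|\nabla h|,\,2C_1\sqrt{\log L}\big).$$
Bounding each minimum by the geometric mean proves (A.4).

(iii) *Comparison with constants.* Let $y:\Lambda\to\mathbb R^2$, and put $P=P_1(y)+P_2(y)$. Write $y=y'+y''$, where $y_i'$ is the projection of $y_i$ onto the disc of radius $s_0=5+6C_1$ about the origin. Both $y_i'$ and $y_i''$ are 1-Lipschitz functions of $y_i$, and
$$U(y_i)-U(y_i')\ge6C_1|y_i''|+\tfrac12|y_i''|^2.$$

Apply (A.4) to the components of $y''$ and (A.3) to those of $y'$. We have $\sigma\le2$, $|\cdot|^{1/2}\le C\psi$, and $|\nabla y'|\le\sqrt{2s_0}\,|\nabla y|^{1/2}$. Hence

$$\sum_iU(y_i)-\sigma\langle Z,y\rangle\ge\sum_iU(y_i')-\sigma\langle Z,\overline{y'}\rangle-C(\log L)^{3/4}P. \tag{A.5}$$

For any pixel $j$, subadditivity bounds $2\psi(y_j)$ by the sum of the values of $\psi$ at the two ends of its row and the contribution of that row to $P_1(y)$. Since $\psi(y_j')\le\psi(y_j)$, it follows that

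$$\frac2\ell\sum_j\psi(y_j')\le\sum_{i_1\in\{1,\ell\}}\psi(y_i)+P_1(y). \tag{A.6}$$

Let $y_j'\mathbf 1$ be the constant image with value $y_j'$. Combining (4.3), (A.5), and (A.6), we obtain
$$\mathcal F(y)-\ell^{-2}\sum_j\mathcal F(y_j'\mathbf 1)\ge\big((2-\sqrt2)\vartheta G-C(\log L)^{3/4}\big)P.$$
Since $(\log L)^{3/4}\le c^{3/4}G$, the factor in parentheses is positive for $\vartheta\ge\frac12$ and small $c$. A minimizer must therefore have $P=0$, so it is constant. ∎

## References

[1] M. Aizenman, M. Harel, and R. Peled, *Exponential decay of correlations in the 2D random field Ising model*, J. Stat. Phys., 180 (2020).

[2] M. Aizenman and J. Wehr, *Rounding effects of quenched randomness on first-order phase transitions*, Comm. Math. Phys., 130 (1990), pp. 489–528.

[3] Y. Chen, T. Pock, and H. Bischof, *Learning $\ell_1$-based analysis and synthesis sparsity priors using bi-level optimization*, arXiv:1401.4105.

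[4] P. Dario, M. Harel, and R. Peled, *Quantitative disorder effects in low-dimensional spin systems*, Comm. Math. Phys., 405 (2024).

[5] J. C. De los Reyes, C.-B. Schönlieb, and T. Valkonen, *The structure of optimal parameters for image restoration problems*, J. Math. Anal. Appl., 434 (2016), pp. 464–500.

[6] J. Ding and M. Wirth, *Correlation length of the two-dimensional random field Ising model via greedy lattice animal*, Duke Math. J., 172 (2023).

[7] J. Ding and J. Xia, *Exponential decay of correlations in the two-dimensional random field Ising model*, Invent. Math., 224 (2021).

[8] M. J. Ehrhardt, S. Gazzola, and S. J. Scott, *On optimal regularization parameters via bilevel learning*, arXiv:2305.18394.

[9] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal., 23 (2013), pp. 532–569. The Gaussian decomposition in step (i) of Proposition 3.5 is an elementary discrete form of this scheme.

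[10] Y. Imry and S.-K. Ma, *Random-field instability of the ordered state of continuous symmetry*, Phys. Rev. Lett., 35 (1975), pp. 1399–1401.

[11] K. Kunisch and T. Pock, *A bilevel optimization approach for parameter learning in variational models*, SIAM J. Imaging Sci., 6 (2013), pp. 938–983.

[12] T. Leighton and P. Shor, *Tight bounds for minimax grid matching with applications to the average case analysis of algorithms*, Combinatorica, 9 (1989), pp. 161–187.

[13] R. Vo and J. Tachella, *Efficient unrolled networks for large-scale 3D inverse problems*, arXiv:2601.02141.

[14] Z. Xu, X. Chang, F. Xu, and H. Zhang, *$L_{1/2}$ regularization: A thresholding representation theory and a fast solver*, IEEE Trans. Neural Netw. Learn. Syst., 23 (2012), pp. 1013–1027.
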